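# A SHORT PROOF OF THE REGRET BOUND FOR REINFORCEMENT LEARNING UNDER HEAVY-TAILED DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the regret bound of Anonymous (2027) for median-of-means (MoM) reinforcement learning on an unbounded state space. The original proof splits the regret by region, propagates errors through nested auxiliary regions, and estimates the large jumps that leave them. We replace this construction with one weight function derived from the Lyapunov function. The error introduced by the weight is controlled by the drift inequality itself, so no tail estimate for the jumps is needed. The algorithm and the rate are unchanged, and the assumed uniform $r$-th moment of the increments is weakened to a first moment.

## 1 INTRODUCTION

Optimistic reinforcement learning (RL) algorithms are usually analyzed by bounding the total estimation error at one step of an episode in terms of the total error at the next (Jin et al., 2018). On an unbounded state space, this recursion must be restricted to finitely many states. Heavy-tailed dynamics make the restriction delicate, because one transition can bring in a large error from a distant state.

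Anonymous (2027, Theorem 1) proves a sublinear regret bound in this setting. That proof, the only one we know, uses a different cutoff at each step and bounds in-region, out-of-region, and boundary contributions separately.

Here we sum the errors against the single weight

$$w(x)=\big(1-|x|^\gamma/U^\gamma\big)_+ ,$$

where $W(x)=|x|^{1+\gamma}$ is the Lyapunov function of the model and $z_+=\max\{z,0\}$. The error at a state $y$ grows at most linearly in $|y|$, and

$$|y|\big(|y|^\gamma-|x|^\gamma\big)\le W(y)-W(x)\qquad\text{when } |y|\ge|x|.$$

Thus, moving the weight along a transition costs essentially $U^{-\gamma}$ times the increase of $W$, whatever the size of the jump.

The paper makes two contributions:

- It proves the full theorem with one weighted recursion. The regional split of the regret, the auxiliary regions, the boundary term, and the tail estimates for states and jumps are all removed.
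- It shows that a uniform first moment of the increments suffices.

The only probabilistic inequalities quoted are those of Markov, Hoeffding, and von Bahr–Esseen.

## 2 RELATED WORK

The model, algorithm, and regret bound are due to Anonymous (2027). Our value bounds and Lemma 2 condense arguments from that paper and are reproved in full. The new part is the passage from a single step-state-action tuple to the whole state space, in Sections 6.3 and 6.4. The MoM error bound is standard (Bubeck et al., 2013), and Zhuang & Sui (2021) use robust estimation for RL with heavy-tailed rewards. Comparison with the optimal value function and recursion over steps appear in Jin et al. (2018). Dong et al. (2019) and Yang et al. (2021) bound weighted sums of learning errors in finite models, with weights indexed by time, and the latter also express regret through action gaps. For unbounded state spaces, Jin et al. (2025) localize a controlled diffusion, and Lu & Chen (2026) use Lyapunov drift to restrict simulator-based learning to a finite core. Summing a drift inequality is classical (Meyn & Tweedie, 2009), and replacing a sharp cutoff with a continuous one is a familiar device in analysis. What we add is a cutoff whose error is an increment of the Lyapunov function.

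## 3 PROBLEM FORMULATION

A Markov decision process with countable state space $\mathcal X\subseteq\mathbb R$, finite action set $\mathcal A$, and kernel $P$ is run for $K$ episodes of fixed length $H$. Let $T=KH$. The state and action at step $h$ of episode $k$ are $x_h^k$ and $a_h^k$, and $x_1^{k+1}=x_{H+1}^k$. The cost is $c(x,a)=g(x)+f(a)$ with $g,f\ge0$. Writing $X'\sim P(\cdot\mid x,a)$, the optimal values satisfy

$$Q_h^\star(x,a)=c(x,a)+\mathbb E\,V_{h+1}^\star(X'),\qquad V_h^\star(x)=\min_aQ_h^\star(x,a),\qquad V_{H+1}^\star=0 .$$

Let $\pi^k$ be the policy in episode $k$ and $V_1^{\pi^k}$ its expected total cost. Then

$$\mathrm{Regret}(K):=\mathbb E\sum_{k=1}^K\big(V_1^{\pi^k}-V_1^\star\big)(x_1^k).$$

Fix $\epsilon\in(0,1)$ and $r>1$, and put $\theta=\epsilon/(1+\epsilon)$, $\gamma=r-1$, and $W(x)=|x|^r$. We assume the following, with constants independent of $T$.

- **(A1) State space growth.** $|\mathcal X\cap[-u,u]|\le C_{\mathcal X}(1+u)$ for all $u>0$.
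- **(A2) Costs and increments.** $g$ is Lipschitz, and $\mathbb E|X'-x|\le J$ for all $(x,a)$.
- **(A3) Reference moments.** $\mathbb E|c(x,a)+V_{h+1}^\star(X')-Q_h^\star(x,a)|^{1+\epsilon}\le M$ for all $(h,x,a)$, where $M>0$.
- **(A4) Drift.** $\mathbb E\,W(x_1^1)<\infty$, and there are $\kappa>0$ and $B\ge0$ such that, throughout learning,

$$\mathbb E\big[W(x_{h+1}^k)-W(x_h^k)\mid x_h^k,a_h^k\big]\le B-\kappa|x_h^k|^\gamma .$$

The hypotheses of Anonymous (2027, Theorem 1) imply these conditions, since a uniform bound on $\mathbb E|X'-x|^r$ gives one on $\mathbb E|X'-x|$. We do not use that paper's polynomial tail condition or the monotonicity of $g$.

Below, $C$ denotes a constant that may change between occurrences. It depends only on $H$ and the fixed parameters of the model and algorithm, and never on $T$ or $U$.

## 4 CHALLENGES IN AN UNBOUNDED STATE SPACE

We first record the sizes of the quantities involved. With $\ell=H-h$,

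$$Q_h^\star(x,a)-(\ell+1)g(x)=f(a)+\mathbb E\big[V_{h+1}^\star(X')-\ell g(X')\big]+\ell\,\mathbb E\big[g(X')-g(x)\big].$$

The last term is bounded by (A2). Backward induction on $h$ therefore shows that $Q_h^\star(x,a)$ and $V_h^\star(x)$ lie within $C$ of $(\ell+1)g(x)$. For the action gap $A_h^\star(x,a):=Q_h^\star(x,a)-V_h^\star(x)$, we get

$$0\le A_h^\star(x,a)\le C,\qquad 0\le Q_h^\star(x,a)\le C(1+|x|). \tag{1}$$

Also, $A_h^\star(x_h^k,a_h^k)$ is the conditional mean of $c(x_h^k,a_h^k)+V_{h+1}^\star(x_{h+1}^k)-V_h^\star(x_h^k)$. Telescoping over $h$ gives

$$\mathrm{Regret}(K)=\mathbb E\sum_{k,h}A_h^\star(x_h^k,a_h^k). \tag{2}$$

A visit to a distant state $x$ thus adds only bounded regret. However, its estimation error can be of order $|x|$, and this error enters the target stored at the preceding state. When $\gamma<1$, the drift condition need not bound the time average of $|x|$. This is why the errors must be localized before they are summed.

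## 5 MOM-BASED ESTIMATION AND LEARNING

### 5.1 ESTIMATOR AND ERROR BOUND

For positive constants $c_0$ and $C_\epsilon$, set

$$\delta=(T+1)^{-4},\quad L=\log(2/\delta),\quad m=\lceil c_0L\rceil,\quad \beta_n=C_\epsilon M^{\frac1{1+\epsilon}}(L/n)^\theta .$$

Note that $1+\log T\le L$ and $m\le(c_0+1)L$. Given $n\ge m$ numbers, deal them cyclically into $m$ blocks, so that each block has at least $n/(2m)$ entries. Their MoM estimate $\hat\mu_n$ is the median of the block means, with the two middle values averaged if $m$ is even.

**Lemma 1 (MoM Error Bound)** *Suppose $c_0\ge8$ and $C_\epsilon^{1+\epsilon}\ge8(2c_0+2)^\epsilon$. For $n\ge m$ independent copies of a variable $Y$ with mean $\mu$ and $\mathbb E|Y-\mu|^{1+\epsilon}\le M$,*

$$\mathbb P\big(|\hat\mu_n-\mu|>\beta_n\big)\le\delta. \tag{3}$$

*Proof sketch.* Each block mean is inaccurate with probability at most $1/4$, and the median fails only if at least half of them are. Appendix A gives the details.

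The analysis uses only (3), so it applies to every fixed pair $(c_0,C_\epsilon)$ for which (3) is valid.

### 5.2 LEARNING ALGORITHM

The algorithm of Anonymous (2027) starts with all entries $Q_h(x,a)$ equal to zero, keeps $Q_{H+1}=0$, and uses a fixed learning rate $\eta_0\in(0,1]$. At step $h$ in state $x$, it acts as follows.

1. Play $a\in\arg\min_{a'}Q_h(x,a')$ and observe the next state $x'$.
2. Append the target $c(x,a)+\min_{a'}Q_{h+1}(x',a')$ to the list kept for the tuple $(h,x,a)$.
3. If the list now has $n\ge m$ entries, compute their MoM estimate $\hat\mu_n$ and set

$$Q_h(x,a)\leftarrow(1-\eta_0)Q_h(x,a)+\eta_0(\hat\mu_n-\beta_n). \tag{4}$$

Let $Q_h^k$ be the table at the start of episode $k$. Since $Q_h$ changes only at step $h$, all actions and targets in that episode are computed from $Q^k$. Define the estimation errors along the trajectory by

$$e_h^k:=(Q_h^\star-Q_h^k)(x_h^k,a_h^k),\qquad e_{H+1}^k:=0 .$$

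## 6 REGRET ANALYSIS WITH A LYAPUNOV WEIGHT

### 6.1 FINAL REGRET BOUND

**Theorem 1 (Regret Bound)** *Under (A1)–(A4), the algorithm of Section 5.2 satisfies*

$$\mathrm{Regret}(K)\le CL^{2H}\,T^{1-\frac{\theta\gamma}{1+\gamma}}=\widetilde O\Big((KH)^{1-\frac{\epsilon\gamma}{(1+\epsilon)(1+\gamma)}}\Big).$$

We state one lemma about the estimates and one about the state process, and then join them with the weight $w$.

### 6.2 SINGLE-TUPLE ERROR BOUND

**Lemma 2 (Single-Tuple Error Bound)** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le T^{-2}$ on which the following hold. For all $k\le K$ and $h\le H$,*

$$0\le A_h^\star(x_h^k,a_h^k)\le e_h^k\le C(1+|x_h^k|). \tag{5}$$

*For every tuple $(h,x,a)$, if $I$ is the set of episodes in which it is visited, then*

$$\sum_{k\in I}e_h^k\le CL^2\Big(1+|x|+|I|^{1-\theta}+\sum_{k\in I}e_{h+1}^k\Big). \tag{6}$$

*Proof sketch.* Apply Lemma 1 to the targets formed with $V_{h+1}^\star$, compare them with the stored targets by monotonicity of the median, and sum the update (4). The full proof is in Appendix B.

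### 6.3 LYAPUNOV BOUND

All losses caused by the weight will be charged to

$$Z:=\sum_{k=1}^K\sum_{h=1}^H\Big[\,|x_h^k|^\gamma+\big(W(x_{h+1}^k)-W(x_h^k)\big)_+\Big].$$

**Lemma 3 (Lyapunov Bound)** *Under (A2) and (A4), $\mathbb E Z\le CT$.*

*Proof sketch.* Summing (A4) bounds the first part of $Z$. The expected increase of $W$ exceeds its expected decrease by at most $B$, and convexity bounds the expected decrease from $x$ by $rJ|x|^\gamma$. The full proof is in Appendix C.

### 6.4 COMBINING THE BOUNDS

*Proof of Theorem 1.* Work on $\mathcal G$. For $U\ge1$, define

$$w(x):=\big(1-U^{-\gamma}|x|^\gamma\big)_+,\qquad S_h:=\sum_{k=1}^Kw(x_h^k)\,e_h^k .$$

For all $x$ and $y$,

$$\big(w(x)-w(y)\big)_+(1+|y|)\le U^{-\gamma}\Big[|y|^\gamma+\big(W(y)-W(x)\big)_+\Big]. \tag{7}$$

Indeed, the left side is zero if $|y|\le|x|$. Otherwise it is at most $U^{-\gamma}(|y|^\gamma-|x|^\gamma)(1+|y|)$, and $|x|^\gamma|y|\ge W(x)$.

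Apply (7) to each transition from step $h$, and use $0\le e_{h+1}^k\le C(1+|x_{h+1}^k|)$. This gives

$$\sum_kw(x_h^k)\,e_{h+1}^k\le S_{h+1}+CU^{-\gamma}Z, \tag{8}$$

where the case $h=H$ is trivial because $e_{H+1}^k=0$.

Now multiply (6) by $w(x)$ and sum over $(x,a)$. Only pairs with $|x|\le U$ contribute, and by (A1) there are at most $CU$ of them. Using $w\le1$, $|I|\le T$, and (8),

$$S_h\le CL^2\big(U^2+UT^{1-\theta}+U^{-\gamma}Z+S_{h+1}\big),\qquad S_{H+1}=0. \tag{9}$$

Since $1\le w(x)+U^{-\gamma}|x|^\gamma$, the bounds (1) and (5), followed by iteration of (9), yield

$$\sum_{k,h}A_h^\star(x_h^k,a_h^k)\le\sum_hS_h+CU^{-\gamma}Z\le CL^{2H}\big(U^2+UT^{1-\theta}+U^{-\gamma}Z\big).$$

Off $\mathcal G$, the left side is at most $CT$ by (1), which adds at most $C/T$ to its expectation. Hence (2) and Lemma 3 give

$$\mathrm{Regret}(K)\le CL^{2H}\big(U^2+UT^{1-\theta}+TU^{-\gamma}\big). \tag{10}$$

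Take $U=T^{\theta/(1+\gamma)}$. The last two terms both equal $T^{1-\theta\gamma/(1+\gamma)}$. The first is no larger, because $\theta<1/2$ implies $U\le T^{1-\theta}$. ∎

**Remark (A sharper exponent).** Considering the cases $N^\theta\ge U^\gamma$ and $N^\theta<U^\gamma$ shows that $N^{1-\theta}\le U^{-\gamma}N+U^{\gamma/\epsilon}$. Apply this with $N=|I|$ when summing (6). The visit counts total at most $T$, so $UT^{1-\theta}$ in (10) can be replaced by $U^{1+\gamma/\epsilon}$. Taking $U=T^{\rho/\gamma}$ gives

$$\mathrm{Regret}(K)\le CL^{2H}T^{1-\rho},\qquad \frac1\rho=1+\frac1\gamma+\frac1{\min\{\epsilon,\gamma\}},$$

which is strictly better than Theorem 1. Under the original hypotheses, this rate also follows by re-optimizing equation (13) of Anonymous (2027).

## 7 CONCLUSION

We proved the regret bound for MoM-based RL under heavy-tailed dynamics by summing a single-tuple inequality against one weight. Because the weight is matched to the Lyapunov function, the drift condition accounts both for the time spent at distant states and for the errors propagated from them. Large jumps require no separate analysis, and their uniform $r$-th moment bound can be dropped.

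## A PROOF OF THE MOM ERROR BOUND

The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. Take $p=1+\epsilon$. By Markov's inequality, the mean of a block of size at least $n/(2m)$ is farther than $\beta_n$ from $\mu$ with probability at most

$$\frac{2M(2m/n)^\epsilon}{\beta_n^{1+\epsilon}}=\frac{2(2m/L)^\epsilon}{C_\epsilon^{1+\epsilon}}\le\frac14 .$$

If $|\hat\mu_n-\mu|>\beta_n$, at least half of these $m$ independent events occur. By Hoeffding (1963), an average of $m$ independent indicators exceeds its mean by at least $t$ with probability at most $e^{-2mt^2}$. With $t=1/4$, this is $e^{-m/8}\le e^{-L}\le\delta$. ∎

## B PROOF OF THE SINGLE-TUPLE ERROR BOUND

**The confidence event.** As in the reward-stack model for bandits (Lattimore & Szepesvári, 2020), give each tuple $\tau=(h,x,a)$ its own independent sequence $X_1',X_2',\dots$ of i.i.d. draws from $P(\cdot\mid x,a)$. The $i$-th visit to $\tau$ uses $X_i'$. Let $\hat\mu_n^\star$ be the MoM estimate of the first $n$ reference targets $Y_i^\star=c(x,a)+V_{h+1}^\star(X_i')$.

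Call $\tau$ *bad* if $|\hat\mu_n^\star-Q_h^\star(x,a)|>\beta_n$ for some $m\le n\le T$. By (A3) and (3), this has probability at most $T\delta$. The sequence of $\tau$ is unused before its first visit, so being visited is independent of being bad. Let $\mathcal G$ be the event that no bad tuple is visited. At most $T$ tuples are visited, so

$$\mathbb P(\mathcal G^c)\le T\delta\sum_\tau\mathbb P(\tau\text{ is visited})\le T^2\delta\le T^{-2}.$$

**Proof of (5).** For $n\ge m$, we have $\beta_n\le b:=C_\epsilon M^{1/(1+\epsilon)}c_0^{-\theta}$. We claim that on $\mathcal G$ the tables always satisfy

$$-(H-h+1)\,b\le Q_h\le Q_h^\star . \tag{11}$$

This is true initially. If it has held up to an update of $(h,x,a)$, the stored targets $Y_i$ satisfy $-(H-h)b\le Y_i\le Y_i^\star$. Monotonicity of means and medians then gives

$$-(H-h+1)\,b\le\hat\mu_n-\beta_n\le\hat\mu_n^\star-\beta_n\le Q_h^\star(x,a),$$

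so the convex combination (4) preserves (11).

The lower bound in (11), together with (1), gives $e_h^k\le C(1+|x_h^k|)$. Writing $V_h^k=\min_aQ_h^k(\cdot,a)$, the greedy choice of action gives

$$e_h^k=A_h^\star(x_h^k,a_h^k)+(V_h^\star-V_h^k)(x_h^k). \tag{12}$$

Both terms are nonnegative, by (1) and (11). This proves (5).

**Proof of (6).** Fix $(h,x,a)$, and put $N=|I|$ and $D=\sum_{k\in I}e_{h+1}^k$. By (12) at step $h+1$, the nonnegative differences $Y_i^\star-Y_i$, $i\le N$, sum to at most $D$. (They vanish if $h=H$.) For $m\le n\le N$, each block mean is therefore at least its reference counterpart minus $2mD/n$. Taking medians,

$$\hat\mu_n\ge\hat\mu_n^\star-2mD/n\ge Q_h^\star(x,a)-\beta_n-2mD/n .$$

Let $u_n\ge0$ be the value of $(Q_h^\star-Q_h)(x,a)$ after $n$ visits. Then $u_n=Q_h^\star(x,a)$ for $n<m$, while for $n\ge m$ the update (4) gives

$$u_n\le(1-\eta_0)u_{n-1}+2\eta_0(\beta_n+mD/n).$$

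The left side of (6) is $\sigma=\sum_{n=0}^{N-1}u_n$. Summing over $n$,

$$\sigma\le mQ_h^\star(x,a)+(1-\eta_0)\sigma+2\eta_0\sum_{n=1}^N(\beta_n+mD/n).$$

Solve for $\sigma$, and use (1), $m\le CL$, $\sum_{n\le N}\beta_n\le CL^\theta N^{1-\theta}$, and $\sum_{n\le N}1/n\le L$. The result is (6). ∎

## C PROOF OF THE LYAPUNOV BOUND

Since $x_1^{k+1}=x_{H+1}^k$, we may list the states in time order as $x_1,\dots,x_{T+1}$. By (A4) and induction, each $\mathbb E\,W(x_t)$ is finite. Taking expectations in (A4), telescoping, and using $W\ge0$,

$$\kappa\sum_{t=1}^T\mathbb E|x_t|^\gamma\le BT+\mathbb E\,W(x_1)\le CT. \tag{13}$$

Convexity of $W$ gives $W(x)-W(y)\le r|x|^\gamma|y-x|$. Since $z_+=z+(-z)_+$, it follows that

$$\big(W(y)-W(x)\big)_+\le W(y)-W(x)+r|x|^\gamma|y-x| .$$

By (A4) and (A2), we obtain $\mathbb E\big(W(x_{t+1})-W(x_t)\big)_+\le B+rJ\,\mathbb E|x_t|^\gamma$. Summing over $t$ and applying (13) yields $\mathbb EZ\le CT$. ∎
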